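# Minimax Rates for the Jump Height of a Regression Surface with a Rough Jump Curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately the height of a jump in a two-dimensional regression function can be estimated when the jump curve is unknown and only Hölder continuous of order $\alpha\in[0,1]$. Here $\alpha=0$ means no regularity at all. The smooth part and the jump height are Lipschitz, the curve stays away from the upper and lower border, and the design is quasi-uniform. The errors are additive, centred and i.i.d. with bounded fourth moment.

For jumps of fixed size, the minimax rate in the supremum norm is $(\log n/n)^{1/4}$ for every $\alpha$. For small jumps we prove matching lower and upper bounds, logarithms included, for the best and for the worst design. The equidistant design is a best one. On it, the threshold for estimating the height with vanishing relative error is, up to logarithms, $n^{-2\alpha/(7\alpha+1)}$ for $\alpha\ge3/7$ and $n^{-3/14}$ for $\alpha\le3/7$. On the worst design it rises to $n^{-1/6}$ for $\alpha\le1/3$. One estimator attains these rates without knowing $\alpha$ or the size of the jump.

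**Keywords:** jump regression function, jump height, rough boundary, minimax lower bound, adaptive estimation, design.

**AMS Subject classification:** 62G08, 62C20, 62G20, 62H35

## 1 Introduction

A geological fault or the outline of an object in an image is described by its position and by the size of the discontinuity across it. Such curves are often ragged, while the size of the jump varies slowly. We ask what this raggedness costs when only the size is wanted.

Most of the theory concerns the position. Minimax rates for boundaries are given by Korostelev and Tsybakov (1993). For weaker geometric conditions see Henneuse (2024) and Kim and Ohn (2026). Comparisons of neighbouring windows were used by Müller and Song (1994) and Qiu (1997), and Bengs et al. (2019) developed asymptotic inference for smooth curves by this approach. Gunsilius and Van Dijcke (2023) estimate positions and sizes by a variational method. Cattaneo et al. (2025) estimate the jump along a known boundary. We know of no earlier minimax rates for the height along an unknown rough curve.

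Our starting point is Garlipp and Müller (2004). They consider

$$m(x)=\widetilde m(x)+C(x_1)\,\mathbb 1\{x_2>\phi(x_1)\},\qquad x\in[0,1]^2,\tag{1}$$

with Lipschitz functions $\widetilde m$ and $C$ and a twice differentiable curve $\phi$. The design points may lie anywhere in small cells of nearly equal area. Their Theorem 1 shows that a rotated difference of M-kernel estimators is uniformly consistent for $C$. In their proof, the observations in a window form a mixture of two components, and a rotation onto the tangent of $\phi$ makes the mixing weights tend to $0$ and $1$.

We show how far this theorem can be improved. Our estimator looks for a window with mixing weight $1/2$, which exists whether or not the curve has a tangent. For jumps of fixed size, it attains the optimal rate $(\log n/n)^{1/4}$ with no smoothness condition on $\phi$.

For small jumps, roughness has a polynomial cost as soon as $\phi$ is allowed a Hölder exponent below one. A rapidly oscillating curve turns the jump, on average, into a ramp, and the smooth part can imitate a ramp. The remaining information lies in variances and in correlations between vertically aligned observations. The rate can therefore depend on the position of the design points inside their cells, which plays no role for consistency.

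Several tools are borrowed. The rate $(\log n/n)^{1/4}$ is that of bivariate Lipschitz regression (Stone, 1982). We use truncated means (compare Catoni, 2012), a difference-based variance estimate (Rice, 1984), and one-sided inference in the spirit of Donoho (1988). The lower bounds compare mixtures (see Tsybakov, 2009). A rough random mean imitates variance also in Wang et al. (2008). Continuity of the curve makes our mixtures dependent, and we handle this by removing neighbourhoods, as in Stein's method (Chen and Shao, 2004).

Section 2 defines the model and the estimator. Section 3 states the theorems and the main lemmas, and Section 4 compares the designs. All proofs are in the appendix.

## 2 Definitions and assumptions

We observe $Z_i=m(x_i)+\epsilon_i$ at known points $x_i=(x_{1i},x_{2i})$, $1\le i\le n$, with $m$ as in (1). We call $g_i:=\mathbb 1\{x_{2i}>\phi(x_{1i})\}$ the *label* of $x_i$. Put $\ell:=\log n$ and $r_0:=(\ell/n)^{1/4}$. For $\alpha\in[0,1]$ and $\kappa\in[r_0,1]$ we assume:

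(A1) $\widetilde m$ and $C$ have Lipschitz constant at most $1$, $|\widetilde m|\le1$, and $\kappa\le C\le2\kappa$.

(A2) $\phi:[0,1]\to[\frac14,\frac34]$ satisfies $|\phi(s)-\phi(t)|\le|s-t|^\alpha$ for $s\ne t$.

For $\alpha=0$, (A2) admits every function with values in $[\frac14,\frac34]$. For a fixed $K\ge2$, all designs are assumed to be quasi-uniform in the following sense:

(B) There is a partition of $[0,1]^2$ into cells $\Delta_i\ni x_i$ with diameters at most $Kn^{-1/2}$ and areas between $1/(Kn)$ and $K/n$.

Conditions (B1) and (B2) of Garlipp and Müller imply (B) for some $K$ and large $n$. For $n=N^2$, their conditions hold for every design with one point in each of the $N^2$ squares of side $1/N$. Two examples, with $1\le i,j\le N$ and $\{\cdot\}$ the fractional part, are

$$\Big(\frac{i-1/2}{N},\frac{j-1/2}{N}\Big)\ \ \text{(equidistant)},\qquad \Big(\frac{i-1+\{j\sqrt2\}}{N},\frac{j-1/2}{N}\Big)\ \ \text{(sheared)}.$$

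The conditions on the errors are:

(C1) The $\epsilon_i$ are independent, $E\epsilon_i=0$ and $E\epsilon_i^4\le50$.

(C2) The $\epsilon_i$ are identically distributed.

For a given design, the minimax risk is

$$R_n:=\inf_{\widehat C}\ \sup\ E\sup_{t\in[0,1]}|\widehat C(t)-C(t)|,$$

where the outer supremum is over (A1), (A2), (C1) and (C2). We write $R_n^*$ for the risk without (C2). Throughout, $n\ge n_0(K)$, and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $K$. In particular, $\kappa$ may vary with $n$.

The estimator is built in three steps.

**Strips.** Let $h\in[r_0,\frac1{32}]$ be a power of two, and let $I\subset[0,1]$ be a closed dyadic interval of length $h$. A *system* in $I$ is one of the following families, whose members we call strips:

- the open dyadic subintervals of $I$ of a common length $u\in[1/n,h]$;
- the one-point sets formed by the distinct design abscissae in $I$.

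A system with $B$ strips is *admissible* if $S\times(y,y+h)$ contains at least

$$M:=\lceil nh^2/(14KB)\rceil$$

design points for every strip $S$ and every $y\in[0,1-h]$.

**Windows.** Take an admissible system and an integer $1\le k\le M$, and put $M_k:=k\lfloor M/k\rfloor$. Order the design points over the strips by their ordinates, breaking ties by index. Choose one of them, with ordinate $y\in[\frac18,\frac78]$, as the anchor. Over each strip select three blocks:

- the first $M_k$ points with ordinate greater than $y-2h$;
- the first $M_k$ points that do not precede the anchor;
- the first $M_k$ points with ordinate greater than $y+2h$.

Their ordinates lie, respectively, in

$$(y-2h,\,y-h),\qquad[y,\,y+h),\qquad(y+2h,\,y+3h).\tag{2}$$

Cut each block into consecutive groups of $k$ points, and match the groups over the same strip in order. This gives disjoint triples $(A_j^-,A_j^0,A_j^+)$, $1\le j\le J$, with

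$$Jk=BM_k\ge nh^2/(28K).\tag{3}$$

We call this family a *triple window*. A *simple window* consists of the middle groups only, for $u=h$ and $k=1$. Altogether there are at most $n^3$ windows.

**Statistics.** Let $\psi_\tau(t):=\max(-\tau,\min(t,\tau))$ be Huber's score function. Write $\operatorname{ave}_\tau(U_j)$ for the arithmetic mean of the $\psi_\tau(U_j)$.

For a window $W$, let $z_W$ be the point of $\mathcal Z:=\{i/n:i\in\mathbb Z,\ |i|\le3n\}$ nearest to $\operatorname{ave}_\tau(Z_i:i\in\bigcup_jA_j^0)$, with $\tau=(Jk/\ell)^{1/2}$. Let $Y_j^-,Y_j^0,Y_j^+$ be the ordinary means of the observations in $A_j^-,A_j^0,A_j^+$. We use the quadratic form

$$Q(a,b,c):=ab+bc-ac=b^2+(b-a)(c-b).$$

Put

$$U_j(z):=\begin{cases}Q(Y_j^--z,\ Y_j^0-z,\ Y_j^+-z)&\text{for a triple window},\\ (Y_j^0-z)^2&\text{for a simple window}.\end{cases}$$

With $\tau=k^{-1}(J/\ell)^{1/2}$, define $T_W:=\operatorname{ave}_\tau(U_j(z_W))$ for a triple window and $T_W:=\operatorname{ave}_\tau(U_j(z_W))-\widehat\sigma^2$ for a simple window.

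To define $\widehat\sigma^2$, take $\asymp n$ disjoint open squares of side $4Kn^{-1/2}$ in $[0,1]\times[0,\frac14]$. Choose two design points $x_i,x_{i'}$ in each, which is possible by Lemma 6 in the appendix. Then $\widehat\sigma^2:=\operatorname{ave}_\tau((Z_i-Z_{i'})^2/2)$, with $\tau=(n/\ell)^{1/2}$.

Finally, put

$$e_W(c):=h(c+h)+\big(1+k(c+h)^2\big)^2\Big(\frac{\ell}{nh^2k}\Big)^{1/2}.$$

With the constant $\Gamma=\Gamma(K)$ of Lemma 1, the estimator is

$$C_n(t):=\min\Big\{c\in[0,2]:\ T_W\le\frac{c^2}4+\Gamma e_W(c)\ \text{ for all }W\text{ whose interval }I\text{ contains }t\Big\}.$$

We set $C_n(t):=2$ if the set is empty. The estimator $C_n^*$ is defined in the same way from triple windows only. Neither depends on $\alpha$ or $\kappa$.

## 3 Minimax results

Write $\wedge$ for the minimum and $\vee$ for the maximum. Besides $r_0$, the rates involve

$$r_1:=\Big(\frac{\ell}{n\kappa^2}\Big)^{1/4},\qquad r_2:=\Big(\frac{\ell}{n^{3/2}\kappa^2}\Big)^{1/5},\qquad r_3:=\Big(\frac{\ell}{n^2\kappa^2}\Big)^{\alpha/(5\alpha+1)},\qquad r_4:=n^{-\alpha/2}.$$

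The first three arise from single observations, from columns of the equidistant design, and from strips of width $h^{1/\alpha}$. The last is the order of the possible oscillation of $\phi$ across one cell.

**Theorem 1** *For every design,*

$$R_n\gtrsim\kappa\wedge\big(r_0\vee(r_2\wedge r_3)\big).$$

*For the equidistant design, both $R_n$ and $R_n^*$ are of this order.*

**Theorem 2** *(i) For every design,*

$$R_n\lesssim\kappa\wedge r_1\wedge(r_0\vee r_3\vee r_4).$$

*For all $n=N^2$, $\alpha$ and $\kappa$, there is a design with one point in each square of side $1/N$ for which $R_n$ is of this order.*

*(ii) For the sheared design, $R_n\asymp\kappa\wedge r_1\wedge(r_0\vee r_3)$.*

**Theorem 3** *For every design,*

$$R_n^*\lesssim\kappa\wedge(r_0\vee r_3\vee r_4).$$

*For all $n=N^2$, $\alpha$ and $\kappa$, there is a design with one point in each square of side $1/N$ for which $R_n^*$ is of this order.*

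The upper bounds for $R_n$ are attained by $C_n$, and those for $R_n^*$ by $C_n^*$. The lower bounds in Theorems 1 and 2 hold with known standard normal errors. The lower bound in Theorem 3 uses centred errors that need not be symmetric.

The upper bounds rest on two lemmas. Let $\lambda_W$ be the mean label in the middle groups of $W$. Call $W$ *exact* if it is simple, or if $\phi$ oscillates by at most $h$ on each of its strips. In Lemmas 1 and 2, (C2) may be dropped if simple windows are omitted and $C_n$ is replaced by $C_n^*$.

**Lemma 1** *There is a constant $\Gamma=\Gamma(K)$ such that the following holds with probability at least $1-1/n$. For all windows $W$ and all $t$ in the corresponding interval $I$,*

$$T_W\le C(t)^2\lambda_W(1-\lambda_W)+\Gamma e_W(C(t)).$$

*If $W$ is exact, then also*

$$T_W\ge C(t)^2\lambda_W(1-\lambda_W)-\Gamma e_W(C(t)).$$

Thus strips that are too wide can bias the statistic only downwards. This is why adaptation to $\alpha$ costs nothing.

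**Lemma 2** *On the event of Lemma 1 we have $0\le C-C_n\le2\kappa$. Moreover, let $h\in[r_0,\kappa/32]$ be a power of two.*

*(i) Under (C2), $\ \sup(C-C_n)\lesssim h+\kappa^{-1}(\ell/(nh^2))^{1/2}$.*

*(ii) Suppose that every dyadic interval of length $h$ has an admissible system with $M\ge M_0$ on whose strips $\phi$ oscillates by at most $h$. Then*

$$\sup(C-C_n)\lesssim h+\kappa^{-1}\big(\ell/(nh^2M_0)\big)^{1/2}.$$

For the lower bounds, let $\rho(P,P'):=\int\sqrt{dP\,dP'}$ be the Hellinger affinity, and let the errors be standard normal. Take

$$r_0\le h\le\kappa\wedge(\ell/n)^{1/6},\tag{4}$$

together with $0<\eta\le\frac1{32}$ and a band $[y_0,y_0+A]$ with $h/16\le A\le h/2$. Let $F$ be the distribution function of the uniform law on the band, and put $\pi_i:=F(x_{2i})$. For $1\le q\le\lfloor1/(2h)\rfloor$ let

$$I_q:=[2(q-1)h,\,2qh),\qquad w_q(t):=\eta\operatorname{dist}(t,\mathbb R\setminus I_q).$$

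**Lemma 3** *Let $\phi$ be a random curve satisfying (A2), independent of the errors. Suppose that the vectors $(g_i:x_{1i}\in I_q)$ and the vector of the remaining labels are independent. Let $P_{q,s}$ be the law of*

$$\big((\kappa+s\,w_q(x_{1i}))(g_i-\pi_i)+\epsilon_i:\ x_{1i}\in I_q\big).$$

*If $\rho_q:=\rho(P_{q,0},P_{q,1})\ge n^{-1/20}$ for all $q$, then $R_n\ge\eta h/4$.*

The next lemma bounds the affinity when neighbouring labels are dependent. A group of centred labels contributes less information, by a factor of order $k\kappa^2$, than the bound for a known group.

**Lemma 4** *Let an index set be partitioned into sets $S_1,\dots,S_b$ with at most $k$ elements each, where $k\kappa^2\le1$. Let $G$ be a random vector with $|G_i|\le1$, independent of the errors. Suppose that:*

- *for each $j$, $(G_i)_{i\in S_j}$ is independent of $(G_i)_{i\notin S_{j-1}\cup S_j\cup S_{j+1}}$;*
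- *at most $b_0$ of the sets $S_j$ contain an index with $EG_i\ne0$.*

*Let $0\le w_i\le\delta\le\kappa$, and let $P_s$ be the law of $((\kappa+sw_i)G_i+\epsilon_i)_i$. Then*

$$1-\rho(P_0,P_1)\lesssim k\delta^2(b_0+bk\kappa^2).$$

We apply this to a random curve with teeth of width about $u_0$ and height about $h$.

**Lemma 5** *For every design, $R_n\gtrsim r_0$. Further, let $h$ satisfy (4), and let $0<u_0\le h$ satisfy*

$$u_0^\alpha\ge h,\qquad n^2\kappa^2h^5u_0\le\ell.$$

*Put $K':=K(2+2K)(1+2K)$. If every axis-parallel rectangle of width $2u_0$ and height $h$ contains at most $K'nu_0h$ design points, then $R_n\gtrsim h$.*

## 4 Comparisons and consequences

**Jumps of fixed size.** Since $r_1=\kappa^{-1/2}r_0$, for fixed $\kappa$ the risk $R_n$ has order $(\log n/n)^{1/4}$ for every design and every $\alpha$. This includes $\alpha=0$, where the curve itself cannot be estimated consistently. The lower bound already holds for a known horizontal line. Thus the rate cannot be improved under the smoothness assumption of Garlipp and Müller, and that assumption is not needed to attain it.

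Without (C2), regularity matters even for fixed jumps. By Theorem 3 and (8) below, the worst design then has risk of order $r_0\vee n^{-\alpha/2}$. The rate $r_0$ is therefore attainable on all designs exactly when $\alpha\ge1/2$.

**Small jumps.** Fix $\alpha$ and let $n=N^2\to\infty$. Put

$$t_1:=(\ell/n)^{1/6},\qquad t_2:=(\ell/n^{3/2})^{1/7},\qquad t_3:=(\ell/n^2)^{\alpha/(7\alpha+1)}.$$

For $j=1,2,3$, the ratio $r_j/\kappa$ is a power of $t_j/\kappa$ with exponent in $[1,\frac32]$. Hence $R_n/\kappa\to0$ if and only if $\kappa/\kappa_n^*\to\infty$, where $\kappa_n^*$ is given in Table 1.

| design | $\kappa_n^*$ | $\alpha\le\frac15$ | $\frac15\le\alpha\le\frac13$ | $\frac13\le\alpha\le\frac37$ | $\frac37\le\alpha\le1$ |
|---|---|---|---|---|---|
| equidistant (best) | $r_0\vee(t_2\wedge t_3)$ | $\frac3{14}$ | $\frac3{14}$ | $\frac3{14}$ | $\frac{2\alpha}{7\alpha+1}$ |
| sheared | $t_1\wedge(r_0\vee t_3)$ | $\frac16$ | $\frac{2\alpha}{7\alpha+1}$ | $\frac{2\alpha}{7\alpha+1}$ | $\frac{2\alpha}{7\alpha+1}$ |
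| worst | $t_1\wedge(r_0\vee t_3\vee r_4)$ | $\frac16$ | $\frac16$ | $\frac\alpha2$ | $\frac{2\alpha}{7\alpha+1}$ |

Table 1: The threshold $\kappa_n^*$ and the exponent $\gamma$ in $\kappa_n^*=n^{-\gamma+o(1)}$

The exponent reaches $1/4$ only at $\alpha=1$. For $\alpha<3/7$ the equidistant design is polynomially better than the sheared one. This contrasts with the location of a smooth curve, where the equidistant design is inferior to randomized ones (Korostelev and Tsybakov, 1993).

**Scope.** The lower bounds remain true if $\phi$ is also required to be infinitely differentiable, with no bound on its derivatives. Indeed, the curves in the proofs are piecewise linear with values in $(\frac14,\frac34)$. Raising such a curve slightly and then mollifying it preserves (A2) and all labels.

Our results concern additive errors, as do the theorems of Garlipp and Müller. They do not cover the replacement outliers of their simulation. The estimator uses the fixed numerical bounds in the assumptions, and we have not optimized $\Gamma$.

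## Appendix: Proofs

We first collect counting bounds and a deviation inequality.

**Lemma 6** *Let $R\subset[0,1]^2$ be a closed axis-parallel rectangle of width $s$ and height $t$, and put $d:=Kn^{-1/2}$.*

*(i) $R$ contains at most $Kn(s+2d)(t+2d)$ design points. If $s,t\ge4d$, its interior contains at least $nst/(4K)$.*

*(ii) For the sheared design and $t\ge2/N$, $R$ contains at most $1+8nst$ design points. If $nst\ge14$, its interior contains at least $nst/28$.*

*(iii) If $U_1,\dots,U_J$ are independent with $EU_j^2\le v^2$, then with probability at least $1-2n^{-6}$,*

$$\Big|\operatorname{ave}_\tau(U_j)-\frac1J\sum_jEU_j\Big|\le\frac{2v^2}\tau+\frac{12\tau\ell}J.$$

**Proof** (i) The cells of the points in $R$ lie in the $d$-neighbourhood of $R$. Conversely, the points of $R$ at distance more than $d$ from its boundary form a set of area at least $st/4$. Every cell meeting this set lies in the interior of $R$. Now use the area bounds in (B).

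(ii) For integers $p$ and $q\ge1$, the inequality $|2q^2-p^2|\ge1$ gives $|q\sqrt2-p|\ge1/(4q)$. So the abscissae from $H$ consecutive rows are $1/(4HN)$-separated.

By Dirichlet's theorem there are coprime $p,q$ with $q\le H$ and $|q\sqrt2-p|<1/H$. Necessarily $q>H/4$. Modulo one, $q$ consecutive multiples of $\sqrt2$ lie within $1/H$ of the $q$ distinct points of a shifted grid of mesh $1/q$. Hence the gaps between the abscissae are at most $6/(HN)$. The claims follow because $R$ meets at most $2Nt$ rows and its interior meets at least $Nt/2$.

(iii) Truncation changes each mean by at most $v^2/\tau$. By Bernstein's inequality, with probability at least $1-2e^{-x}$ the random deviation is at most

$$(2v^2x/J)^{1/2}+4\tau x/(3J)\le v^2/\tau+2\tau x/J.$$

Take $x=6\ell$. ∎

**Proof of Lemma 1** Apply Lemma 6(iii) to $\widehat\sigma^2$, to the means defining the $z_W$, and to the $U_j(z)$ for every window and every $z\in\mathcal Z$. In each case let $v^2$ be the largest second moment involved. There are $O(n^4)$ applications, so all hold with probability at least $1-1/n$. We work on this event.

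Fix $W$ and $t\in I$, and write $C=C(t)$ and $\lambda=\lambda_W$. Let $m_0$ be the value of $\widetilde m$ at the anchor. By (A1) and (2), $m(x_i)=m_0+Cg_i+O(h)$ throughout $W$. By (3) and $h\ge r_0$, we have $(\ell/(Jk))^{1/2}\lesssim r_0^2/h\le h$. Therefore

$$z_W=m_0+C\lambda+O(h).$$

It suffices to consider deterministic $z\in\mathcal Z$ with this property.

*Triple windows.* Let $\lambda_j^s$ be the mean label in $A_j^s$, for $s\in\{-,0,+\}$. Then

$$E(Y_j^s-z)=C(\lambda_j^s-\lambda)+O(h),\qquad E(Y_j^s-z)^2\lesssim k^{-1}+(C+h)^2.$$

The three means are independent, and $ab+bc-ac$ contains no squares. Hence

$$EU_j(z)=C^2\big[(\lambda_j^0-\lambda)^2+(\lambda_j^0-\lambda_j^-)(\lambda_j^+-\lambda_j^0)\big]+O(h(C+h)),\tag{5}$$

$$EU_j(z)^2\lesssim k^{-2}\big(1+k(C+h)^2\big)^2.\tag{6}$$

By (3), (6) and the choice of $\tau$, the truncated mean differs from $J^{-1}\sum_jEU_j(z)$ by $O(e_W(C))$.

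For $a,b,c\in[0,1]$, considering the signs of the two factors shows that

$$(b-a)(c-b)\le b(1-b).\tag{7}$$

The $\lambda_j^0$ have average $\lambda$. So the average of the brackets in (5) is at most

$$\frac1J\sum_j\big[(\lambda_j^0-\lambda)^2+\lambda_j^0(1-\lambda_j^0)\big]=\lambda(1-\lambda).$$

This proves the first inequality.

Suppose that $W$ is exact. Ordinates from different blocks in (2) differ by more than $h$. Hence every label in $A_j^-$ is at most every label in $A_j^0$, and every label in $A_j^0$ is at most every label in $A_j^+$. Thus $\lambda_j^0<1$ implies $\lambda_j^-=0$, and $\lambda_j^0>0$ implies $\lambda_j^+=1$. In all cases (7) is an equality for $(\lambda_j^-,\lambda_j^0,\lambda_j^+)$. This proves the second inequality.

*Simple windows.* Let $\sigma^2$ be the common error variance. The average of the $EU_j(z)$ is

$$\sigma^2+C^2\lambda(1-\lambda)+O(h(C+h)),$$

and $EU_j(z)^2\lesssim1$ by (C1). All points used for $\widehat\sigma^2$ have label zero, so each squared difference, divided by two, has mean $\sigma^2+O(1/n)$. Hence $|\widehat\sigma^2-\sigma^2|\lesssim(\ell/n)^{1/2}\le h^2$. Both inequalities follow. ∎

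**Proof of Lemma 2** Since $\lambda(1-\lambda)\le\frac14$, the value $c=C(t)$ satisfies all constraints in the definition of $C_n(t)$. Thus $0\le C_n\le C\le2\kappa$.

Fix $t$ and a dyadic interval $I\ni t$ of length $h$. For (i), use the simple windows, whose system is admissible by Lemma 6(i). For (ii), use the triple windows of the given system with $k=M\wedge\lfloor\kappa^{-2}\rfloor$. All these windows are exact, and $k(C(t)+h)^2\le9$.

Let the anchor run through its possible values in order. For the first anchor the middle blocks lie below $\frac18+2h<\frac14$, so $\lambda_W=0$. For the last they lie above $\frac78-h>\frac34$, so $\lambda_W=1$. Each step exchanges one point of one middle block. Hence some window has

$$|\lambda_W-\tfrac12|\le1/(Jk)\lesssim h^2.$$

For this window, Lemma 1 and the monotonicity of $e_W$ give

$$\tfrac14C(t)^2-O\big(e_W(C(t))\big)\le T_W\le\tfrac14C_n(t)^2+\Gamma e_W(C(t)).$$

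Consequently,

$$C(t)-C_n(t)\lesssim\frac{e_W(C(t))}\kappa\lesssim h+\frac1\kappa\Big(\frac\ell{nh^2k}\Big)^{1/2}.$$

This is (i). For (ii), use $1/k\le1/M_0+2\kappa^2$ and $\ell/(nh^2)\le h^2$. ∎

**Proof of Lemma 3** Let the $\omega_q$ be independent uniform bits, independent of $\phi$ and the errors. Put

$$w:=\sum_q\omega_qw_q,\qquad C:=\kappa+w,\qquad\widetilde m(x):=-w(x_1)F(x_2).$$

Condition (A1) holds because $0\le w\le\eta h\le\kappa$ and $\eta+\eta h/A\le1$. Moreover,

$$Z_i-\kappa\pi_i=(\kappa+w(x_{1i}))(g_i-\pi_i)+\epsilon_i.$$

The experiment thus splits into independent parts, one for each bit, and a part that carries no information.

By Le Cam's inequality $\int\min(dP,dP')\ge\rho(P,P')^2/2$, the Bayes error for $\omega_q$ is at least $\rho_q^2/4$. The posterior is a product. So the probability of recovering all bits is at most

$$\prod_q(1-\rho_q^2/4)\le\exp\big(-\lfloor1/(2h)\rfloor\,n^{-1/10}/4\big)\le\tfrac12,$$

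where we used (4). An estimate with uniform error less than $\eta h/2$ recovers every $\omega_q$ at the midpoint of $I_q$. Hence $R_n\ge\eta h/4$. ∎

**Proof of Lemma 4** Fix $s\in[0,1]$ and put $\theta_i:=(\kappa+sw_i)G_i$. Let $v^j$ be the restriction of $(w_iG_i)_i$ to $S_j$. Let $\theta^j$ be the restriction of $\theta$ to $S_{j-1}\cup S_j\cup S_{j+1}$. Both are extended by zero, and

$$|v^j|^2\le k\delta^2,\qquad|\theta^j|^2\le12k\kappa^2\le12.$$

Let $\varphi$ be the standard normal density. The density of $P_s$ is $f_s(y)=E\varphi(y-\theta)$, so

$$\partial_sf_s(y)=\sum_jE\big[\langle v^j,y-\theta\rangle\varphi(y-\theta)\big].$$

Call $j$ centred if $EG_i=0$ for all $i\in S_j$. For such $j$, the vector $v^j$ has mean zero and is independent of $\theta-\theta^j$. Hence, for every $y$,

$$E\big[\langle v^j,y\rangle\varphi(y-\theta+\theta^j)\big]=0.$$

We subtract these terms. Put $L_j(\epsilon):=\exp(-\langle\theta^j,\epsilon\rangle-|\theta^j|^2/2)$ and

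$$V_j(\epsilon):=\begin{cases}\langle v^j,\epsilon\rangle-\langle v^j,\epsilon+\theta^j\rangle L_j(\epsilon)&\text{if }j\text{ is centred},\\ \langle v^j,\epsilon\rangle&\text{otherwise}.\end{cases}$$

Then $\partial_sf_s(y)=E\big[\sum_jV_j(y-\theta)\,\varphi(y-\theta)\big]$. By the Cauchy–Schwarz inequality,

$$\int\frac{(\partial_sf_s)^2}{f_s}\le E\Big(\sum_jV_j(\epsilon)\Big)^2.$$

Given $G$, each $V_j(\epsilon)$ has mean zero, because $L_j\varphi$ is the normal density with mean $-\theta^j$. Also, $V_j$ and $V_{j'}$ depend on disjoint coordinates of $\epsilon$ if $|j-j'|\ge3$. So the right side is at most $5\sum_jEV_j^2$.

If $j$ is not centred, $EV_j^2\le k\delta^2$. If $j$ is centred, write

$$V_j=\langle v^j,\epsilon\rangle(1-L_j)-\langle v^j,\theta^j\rangle L_j.$$

Since $|\theta^j|$ is bounded, the inequality $|1-e^x|\le|x|e^{|x|}$ gives $E[(1-L_j)^4\mid G]\lesssim|\theta^j|^4$. Also $E[L_j^2\mid G]\le e^{12}$. Thus

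$$E[V_j^2\mid G]\lesssim|v^j|^2|\theta^j|^2\lesssim k^2\delta^2\kappa^2.$$

The claim now follows from

$$2\big(1-\rho(P_0,P_1)\big)=\int\big(\sqrt{f_1}-\sqrt{f_0}\big)^2\le\frac14\int_0^1\!\!\int\frac{(\partial_sf_s)^2}{f_s}\,dy\,ds.\qquad∎$$

**Proof of Lemma 5** We use Lemma 3 with $y_0=\frac12$ and $A=h/2$. The curves will take values in the band. Points outside the band then have $g_i=\pi_i$ and do not affect $\rho_q$.

First take $h=r_0$ and $\phi\equiv\frac12$. The laws $P_{q,0}$ and $P_{q,1}$ are normal. By Lemma 6(i), their means differ in $O(nh^2)$ coordinates, each by at most $\eta h$. Thus $-\log\rho_q\lesssim\eta^2nh^4=\eta^2\ell$. For small $\eta=\eta(K)$, Lemma 3 gives $R_n\gtrsim r_0$.

For the second claim put $k:=K'nu_0h$. If $k\kappa^2>1$, then

$$nh^4<k\kappa^2nh^4=K'n^2\kappa^2h^5u_0\le K'\ell.$$

So $h\lesssim r_0$, and the first claim suffices. Assume now that $k\kappa^2\le1$.

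*The random curve.* Divide each $I_q$ into equal intervals of length $u\in[u_0,2u_0]$, and call their endpoints nodes. Put $b:=\lceil1/(k\kappa^2)\rceil$. Pin the two end nodes of $I_q$ and every $b$-th node in between. Give each pinned node the phase $0$, and give the other nodes independent uniform phases in $\mathbb R/\mathbb Z$.

Between adjacent nodes $a$ and $a+u$ with phases $\xi$ and $\xi'$, define

$$\phi(a+su):=\tfrac12+h\,\big\|\xi+s\{\xi'-\xi\}\big\|,\qquad0\le s\le1,$$

where $\|\cdot\|$ is the distance to the nearest integer. To the right of the last $I_q$ let $\phi=\frac12$.

This curve is continuous and lies in the band. It satisfies (A2) because

$$|\phi(t)-\phi(t')|\le h\min(1,|t-t'|/u)\le hu^{-\alpha}|t-t'|^\alpha\le|t-t'|^\alpha.$$

If neither of two adjacent nodes is pinned, then $\xi$ is uniform and independent of $\{\xi'-\xi\}$. At every $t$ between them, $\phi(t)$ is then uniform on the band. Hence $Eg_i=\pi_i$ there.

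*The affinity.* The stretches between consecutive pinned nodes are independent. On each stretch apply Lemma 4 with $G_i=g_i-\pi_i$ and $\delta=\eta h$. The set $S_j$ consists of the design points in the band over the $j$-th interval of the stretch, so it has at most $k$ elements. Its labels depend only on the two adjacent phases, which gives the independence condition. We may take $b_0=2$.

Since $bk\kappa^2\le2$, each stretch has affinity at least $1-O(k\delta^2)$, where $k\delta^2\le\eta^2$. There are at most $1+2hk\kappa^2/u$ stretches in $I_q$. For small $\eta$ we obtain

$$-\log\rho_q\lesssim k\delta^2(1+hk\kappa^2/u)\lesssim\eta^2(1+n^2\kappa^2h^5u_0)\lesssim\eta^2\ell.$$

Choosing $\eta=\eta(K)$ small enough, we conclude by Lemma 3. ∎

In the proofs of the theorems we use

$$r_3=r_2^{5\alpha/(5\alpha+1)}\,r_4^{1/(5\alpha+1)}.\tag{8}$$

In particular, $r_3$ lies between $r_2$ and $r_4$. Note also that $r_1\ge r_0$, and that both $\kappa\wedge r_1$ and $\kappa\wedge r_2$ are at most $(\ell/n)^{1/6}$.

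**Proof of the upper bounds in Theorems 1–3** The complement of the event in Lemma 1 contributes at most $2/n\lesssim r_0$ to the risk. By Lemma 2, the risk is therefore always $O(\kappa)$.

To prove a bound $O(r)$ with $r\ge r_0$, we may thus assume $16Kr\le\kappa/32$. Let $h\in[8Kr,16Kr)$ be a power of two. When $r\ge r_3$, this assumption forces $\alpha>0$.

(a) *Every design, with (C2), and $r=r_1$.* Lemma 2(i) gives the bound $h+r_1^2/h\lesssim r$.

(b) *Every design, and $r=r_0\vee r_3\vee r_4$.* Let $u$ be the largest power of two not exceeding $h^{1/\alpha}$. Since $h\ge8Kr_4$, we have $u\ge4Kn^{-1/2}$. By Lemma 6(i), the system of width $u$ is admissible, with $M\gtrsim nh^{1+1/\alpha}$. On each strip $\phi$ oscillates by at most $u^\alpha\le h$. Moreover,

$$\frac{\ell}{\kappa^2nh^2M}\lesssim h^2(r_3/h)^{5+1/\alpha}\le h^2.$$

Lemma 2(ii) gives the bound $O(r)$.

(c) *The equidistant design, and $r=r_0\vee r_2$.* The system of one-point strips has between $Nh/2$ and $2Nh$ strips. Each carries at least $Nh/2$ points in every open interval of ordinates of length $h$. So the system is admissible, with $M\gtrsim Nh$, and $\phi$ has oscillation zero on its strips. Since $\ell/(\kappa^2nh^2M)\lesssim r_2^5/h^3\le h^2$, the bound is again $O(r)$.

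(d) *The sheared design, with $r_3\le r_1$ and $r=r_0\vee r_3$.* Choose $u$ as in (b). Since $nr_3^{1+1/\alpha}=(r_1/r_3)^4\ge1$ and $h\ge16r_3$, we have $nuh\ge128$. By Lemma 6(ii) the system is admissible, and the calculation in (b) applies.

Cases (b) and (c) use only triple windows, so they hold without (C2) for $C_n^*$. The upper bound of Theorem 3 follows from (b). That of Theorem 2(i) follows from (a) and (b), and that of Theorem 2(ii) from (a) and (d). For Theorem 1, use (c) if $r_2\le r_3$. Otherwise $r_4\le r_3$ by (8), and (b) applies. ∎

**Proof of the lower bounds in Theorems 1 and 2(ii)** For $\alpha=0$, read $h^{1/\alpha}$ as $0$. For Theorem 1 take

$$h=\kappa\wedge r_2\wedge r_3,\qquad u_0=h^{1/\alpha}\vee n^{-1/2}.$$

For the sheared design take

$$h=\kappa\wedge r_1\wedge r_3,\qquad u_0=h^{1/\alpha}\vee(nh)^{-1}.$$

In both cases the asserted bound is $r_0\vee h$. By the first claim of Lemma 5 we may assume $h\ge r_0$. Then (4) holds, $u_0\le h$ and $u_0^\alpha\ge h$. The definitions of $r_1,r_2,r_3$ give $n^2\kappa^2h^5u_0\le\ell$. The counting condition follows from Lemma 6(i) and 6(ii), respectively. Hence $R_n\gtrsim h$ by Lemma 5. Finally, $R_n^*\ge R_n$. ∎

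**Proof of the lower bounds in Theorems 2(i) and 3** If $r_4\le r_2$, then $r_4\le r_3\le r_2$ by (8), and both bounds follow from Theorem 1. Otherwise $r_3\le r_4$. The asserted bound is then $r_0\vee h$, where

$$h=\kappa\wedge r_1\wedge r_4\ \ \text{(Theorem 2)},\qquad h=\kappa\wedge r_4\ \ \text{(Theorem 3)}.$$

Again we may assume $h\ge r_0$.

*The design.* Put $y_0:=\lfloor N/2\rfloor/N$ and $A:=\lfloor Nh/8\rfloor/N\in[h/16,h/8]$. Let $\phi_0$ be the piecewise linear function that takes the values $y_0$ and $y_0+A$ alternately at $0,1/N,\dots,1$. Since $h\le N^{-\alpha}$,

$$|\phi_0(s)-\phi_0(t)|\le A\min(1,N|s-t|)\le\tfrac18|s-t|^\alpha.$$

Start from the equidistant design. Move each point of the band horizontally, within its own square, onto the graph of $\phi_0$.

The moved points have distinct abscissae. Prescribe any signs at these abscissae, and let $\chi$ be a piecewise linear function taking these values. For small $s>0$, the curve $\phi_0+s\chi$ satisfies (A2) and leaves the labels outside the band unchanged. Hence *every* labelling of the points in the band occurs under (A2). We choose a random curve for which the $g_i$ are independent with $P(g_i=1)=\pi_i$.

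*Theorem 2(i).* Apply Lemma 4 to each point separately, with $k=b=1$, $b_0=0$ and $\delta=\eta h$. Each point of the band has affinity at least $1-O(\eta^2h^2\kappa^2)$. There are $O(nh^2)$ such points over $I_q$. So, for small $\eta$,

$$-\log\rho_q\lesssim\eta^2nh^4\kappa^2\le\eta^2\ell.$$

Since (4) holds, Lemma 3 gives $R_n\gtrsim h$.

*Theorem 3.* Put $\delta:=h/32$. Independently for each $i$, let $g_i'=g_i$ with probability $\kappa/(\kappa+\delta)$, and otherwise let $g_i'$ be a fresh Bernoulli variable with mean $\pi_i$. Then $g'$ has the same law as $g$. The variables

$$\zeta_i:=(\kappa+\delta)(g_i'-\pi_i)-\kappa(g_i-\pi_i)$$

satisfy $E[\zeta_i\mid g]=0$ and $|\zeta_i|\le2$.

Let the $\epsilon_i$ be independent standard normal variables. Given $g$, the errors $\epsilon_i+\zeta_i$ are independent and centred, with fourth moments at most $3+24+16<50$. So they satisfy (C1). Now

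$$\kappa g_i+(\epsilon_i+\zeta_i)=-\delta\pi_i+(\kappa+\delta)g_i'+\epsilon_i.$$

The left side is a mixture of models with $C\equiv\kappa$ and $\widetilde m\equiv0$. The right side is a mixture of models with $C\equiv\kappa+\delta$ and $\widetilde m(x)=-\delta F(x_2)$. All these models satisfy (A1), (A2) and (C1). The two mixtures give the observations the same law, so $R_n^*\ge\delta/2=h/64$. ∎
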